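\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\uno}{\mathbb{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\trasp}{^{\mathsf{T}}}
\newcommand{\SC}[1]{\textup{(SC$_{#1}$)}}
\newcommand{\PP}[1]{\textup{(PP$_{#1}$)}}
\newcommand{\prf}[1]{\vskip0.2in\noindent\textsc{Proof of #1.}}

\begin{document}

\title{Three self--consistent points characterize elliptical distributions,
in the multivariate and in the functional setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a random element is elliptical, the self--consistent points of each of its linear images span a subspace generated by principal components. We prove that this property characterizes elliptical distributions and that three points are enough. The result holds in a separable Hilbert space for continuous distributions whose covariance operator has infinite rank and whose standardized scores have bounded moments. It also holds in $\R^d$, $d\ge3$, under moment and analyticity assumptions. Two points are not enough in any dimension. We also give converses that involve only principal points and require only second moments. In infinite rank, the property for infinitely many numbers of principal points characterizes ellipticity. If the squared scores obey the law of large numbers, two and three principal points characterize the gaussian distributions.
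\end{abstract}

\noindent{\em Key words and phrases:} characterization, elliptical distributions, functional data, $k$--means, principal points, self--consistency.

\section{Introduction}

\subsection{Motivation}

Principal components summarize a distribution by a subspace. The principal points of Flury \cite{flury} summarize it by $k$ points. They are the population version of the $k$--means centers, and self--consistent points are the fixed points of the $k$--means algorithm. The two summaries are linked by the principal subspace theorem of Tarpey, Li and Flury \cite{tlf}: for a centered elliptical vector, the span of a self--consistent set is generated by eigenvectors of the covariance matrix. The theorem was carried over to gaussian processes by Luschgy and Pag\`es \cite{lp} and Tarpey and Kinateder \cite{tk}, and to elliptical elements of a Hilbert space by Bali and Boente \cite{bb}.

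Linear images of elliptical elements are elliptical, so the link survives any choice of units, basis or weights. We ask whether a larger family enjoys the same property, or whether the family in \cite{bb} is the most general one.

The converses known to us start from a continuum of conditional means. Hardin \cite{hardin} and Eaton \cite{eaton} characterized elliptical distributions by the linearity of their regressions. The closest result is that of Tarpey \cite{tarpey99}, where whole principal axes are assumed to remain self--consistent after every linear transformation. A finite self--consistent set says much less. It gives only $k$ conditional means, over cells that the distribution selects. We know of no earlier converse based on such sets.

We show that three points suffice. A variational problem produces self--consistent triangles that are almost flat, and the subspace property forces their cell boundaries to stay almost fixed while the triangle bends. This contradicts self--consistency unless all regressions are linear. In finite dimension the argument needs analytic marginals. In infinite dimension no smoothness is assumed, because the high order scores supply a gaussian noise that does the smoothing.

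Section \ref{ellip} recalls elliptical families and constructs this noise. Section \ref{self} states the converses, first for self--consistent points and then for principal points, and ends with counterexamples. Proofs are in the Appendix.

\section{Elliptical families and their linear images}\label{ellip}

\subsection{Review of some known results}

Throughout, $V$ is a random element of a real separable Hilbert space $\cal H$, with $E\|V\|^2<\infty$, $E(V)=0$ and covariance operator $\Gamma$. The \emph{rank} of $V$ is that of $\Gamma$. We regard ${\cal L}=\{\langle a,V\rangle:a\in{\cal H}\}$ as a subspace of $L^2$. An \emph{image} of $V$ is a random vector $AV$ with $A:{\cal H}\to\R^d$ linear and bounded, that is, a vector with coordinates in $\cal L$. A random vector is \emph{standardized} if it has mean zero and identity covariance matrix.

With second moments, the definition in \cite{bb} amounts to the following one.

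\begin{definition}
$V$ is \emph{elliptical} if $E\,e^{i\langle a,V\rangle}$ depends only on $\langle a,\Gamma a\rangle$, that is, if all the elements of $\cal L$ with unit variance have the same distribution.
\end{definition}

\begin{lemma}[\cite{eaton}, \cite{hardin}]\label{eaton}
If $V$ is elliptical, the regression of any image on any other is linear. Conversely, if $V$ has rank at least two and $E(W|Y)=0$ for every standardized image $(Y,W)$, then $V$ is elliptical.
\end{lemma}

The converse follows by differentiating $E\exp\{it(Y\cos\vartheta+W\sin\vartheta)\}$ in $\vartheta$.

We write $\varphi$ and $\overline\Phi$ for the standard normal density and upper tail, and $\He_l$ for the Hermite polynomials, so that $e^{tx-t^2/2}=\sum_l\He_l(x)t^l/l!$. The vector $\bZ=(Z,Z')$ is standard normal in $\R^2$ and $e_1=(1,0)\trasp$. The symbol $O(\alpha^\infty)$ means $O(\alpha^N)$ for every $N$.

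\subsection{The case of infinite rank}

Let $V$ have infinite rank, let $\lambda_j>0$ and $\phi_j$ be the eigenvalues and eigenfunctions of $\Gamma$, and put
$$\xi_j=\lambda_j^{-1/2}\langle\phi_j,V\rangle,\qquad S_n^2=\frac1n\sum_{j=1}^n\xi_j^2 .$$
Elliptical elements of infinite rank are scale mixtures of gaussian ones (Boente, Salibi\'an--Barrera and Tyler \cite{bst}). The next lemma finds such a mixture in the limit of the images of $V$, even if $V$ is not elliptical. It is a version of the theorem on typical projections of Sudakov \cite{sudakov} and Diaconis and Freedman \cite{df}, and its proof follows \cite{df}.

\begin{lemma}\label{noise}
Assume that $(S_n^2)$ is uniformly integrable and let $\nu$ be a limit point of the distributions of $S_n$. Let $\xi$ be a finite linear combination of the scores with unit variance. On some probability space there are a copy of $\xi$, a variable $S$ with distribution $\nu$ and $E(S^2)=1$, and $\bZ$ independent of $(\xi,S)$, with the following property. For $|\rho|<1$, if
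\begin{equation}\label{yrho}
\bY_\rho=\big(\rho\xi+\sqrt{1-\rho^2}\,SZ,\ SZ'\big),\qquad W_\rho=\sqrt{1-\rho^2}\,\xi-\rho SZ,
\end{equation}
then $(\bY_\rho,W_\rho)$ is a limit in $L^2$ of copies of standardized images of $V$.
\end{lemma}

\section{Self--consistent points and principal points: the converses}\label{self}

Let $\bX$ be a centered, square integrable random vector. The domain of attraction of one of the distinct points $y_1,\dots,y_k$ is the set where it is the nearest one, ties going to the lower index. The points are \emph{self--consistent} if each domain has positive probability and $y_i$ is the conditional mean of $\bX$ on its domain. They are \emph{principal points} if they attain $D_\bX(k)=\min_yE\min_i\|\bX-y_i\|^2$. We put
$$h_k(\bX)=E\|\bX\|^2-D_\bX(k)=\max_y E\max_i\big(2\langle\bX,y_i\rangle-\|y_i\|^2\big).$$
If the support of $\bX$ has at least $k$ points, then principal points exist and are self--consistent, their ties have probability zero, and $h_k>h_{k-1}$ (Graf and Luschgy \cite[Section 4]{gl}).

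\begin{definition}
A finite set is \emph{aligned} for $\bX$ if its span is invariant under the covariance matrix of $\bX$, that is, generated by eigenvectors. We say that $V$ satisfies
\begin{itemize}
\item \SC{k} if, for every image of $V$, every self--consistent set of $k$ points is aligned;
\item \PP{k} if, for every image of $V$ with at least $k$ support points, some set of $k$ principal points is aligned.
\end{itemize}
\end{definition}

We do not ask that the eigenvectors be the leading ones. Clearly \SC{k} implies \PP{k}. Elliptical elements satisfy \SC{k} for all $k$ (\cite{tlf}, \cite{bb}). Indeed, if $P$ is the projection onto the span of the points, the domains depend only on $P\bX$, and $E(\bX-P\bX|P\bX)=LP\bX$ with $L$ linear. Self--consistency gives $Ly_i=0$, so $P\bX$ and $\bX-P\bX$ are uncorrelated. Our main result is the converse.

\begin{theorem}\label{main}
Let $V$ have infinite rank. Assume that every nonzero element of $\cal L$ has a continuous distribution and that
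\begin{equation}\label{mom}
\sup_jE|\xi_j|^p<\infty\qquad\text{for every }p\ge1 .
\end{equation}
Then $V$ is elliptical if and only if it satisfies \SC{3}.
\end{theorem}

Condition (\ref{mom}) is customary in functional principal component analysis (Hall and Hosseini--Nasab \cite{hh}). Continuity serves only to exclude ties. The multivariate counterpart is the following.

\begin{theorem}\label{finite}
Let $V$ be a random vector in $\R^d$, $d\ge3$, with a positive continuous density and moments of all orders. Assume that $(u,t)\mapsto E|\langle u,V\rangle-t|$ is real analytic for $u\ne0$. Then $V$ is elliptical if and only if it satisfies \SC{3}.
\end{theorem}

These assumptions hold for finite mixtures of nonsingular normal distributions, and for a bounded vector observed with independent nonsingular gaussian noise. In both theorems \SC{3} is used only for images in $\R^3$.

The proofs rest on a family of self--consistent triangles, which need not consist of principal points.

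\begin{definition}
A \emph{$k$--rule} is a random vector $\pi=(\pi_1,\dots,\pi_k)$ with $\pi_i\ge0$ and $\sum\pi_i=1$. For a centered vector $\bY$ on the same probability space, put
$$p_i=E(\pi_i),\quad z_i=E(\pi_i\bY),\quad c_i=z_i/p_i,\quad B=\sum_{p_i>0}p_i\,c_ic_i\trasp .$$
If $\bY$ is standardized in $\R^2$ and $\varepsilon>0$, a $3$--rule is \emph{$\varepsilon$--extremal} if it maximizes $B_{11}+\varepsilon\log\det B$.
\end{definition}

\begin{lemma}\label{rules}
Let $\bY$ be standardized in $\R^2$ and $\varepsilon>0$.
\begin{enumerate}
\item[a)] There exist $\varepsilon$--extremal rules. For any of them, all $p_i$ are positive and the centroids $c_i$ are not collinear. Almost surely, $\pi_i>0$ only if $c_i$ is a nearest centroid to $\bY$ for the norm $(x\trasp Mx)^{1/2}$, where $M=e_1e_1\trasp+\varepsilon B^{-1}$.
\item[b)] If standardized vectors $\bY_n$ converge to $\bY$ in $L^2$ and $\pi^n$ is $\varepsilon$--extremal for $\bY_n$, then a subsequence of $\pi^n$ converges weakly in $L^2$ to an $\varepsilon$--extremal rule for $\bY$. Along it, the centroids and $M$ converge.
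\item[c)] Assume that $V$ satisfies \SC{3}, that $(\bY,W)$ is a standardized image in $\R^3$ and that $\bY$ gives no mass to lines. Then $E(W\pi_i)=0$, $i=1,2,3$, for every $\varepsilon$--extremal rule.
\end{enumerate}
\end{lemma}

As $\varepsilon\to0$, the domains of these centroids approach three parallel strips, but they are never exactly parallel.

\begin{lemma}\label{bend}
Let $\bY=(Y_1,Y_2)$ be standardized with support $\R^2$, and choose an $\varepsilon$--extremal rule for each $\varepsilon$. Along some sequence $\varepsilon\to0$, and after relabeling, the following holds. For $j=1,2$, write the half--plane of points $M$--closer to $c_{j+1}$ than to $c_j$ as
$$H_j=\{x:\langle x,u_j\rangle>\tau_j\},\qquad\|u_j\|=1 .$$
\begin{enumerate}
\item[a)] $u_j\to e_1$ and $\tau_j\to t_j=(\gamma_j+\gamma_{j+1})/2$, where $\gamma_1<\gamma_2<\gamma_3$ are principal points of $Y_1$.
\item[b)] $\alpha=\|u_1-u_2\|$ is positive. In the disc $\|x\|<(\tau_2-\tau_1)/\alpha$, and off the two boundary lines, the nearest centroid is $c_1$ outside $H_1$, $c_2$ on $H_1\setminus H_2$ and $c_3$ on $H_2$. In this disc $H_2\subset H_1$.
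\item[c)] $\langle c_2+c_3,u_2\rangle=2\tau_2$.
\end{enumerate}
\end{lemma}

\subsection{Converses for principal points}

In infinite rank, the weaker hypothesis \PP{k} already implies that the $k$--means error does not distinguish between standardized images.

\begin{lemma}\label{invar}
Let $V$ have infinite rank and satisfy \PP{k}.
\begin{enumerate}
\item[a)] If $(\bY,W)$ is a standardized image in $\R^q\times\R$, there are partitions ${\cal P}_m$ into $k$ events with $E\|E(\bY|{\cal P}_m)\|^2\to h_k(\bY)$ and $E(W|{\cal P}_m)\to0$ in $L^2$.
\item[b)] $h_k$ takes the same value at all the standardized images in $\R^q$.
\end{enumerate}
\end{lemma}

The next two theorems assume no smoothness and no moments beyond the second.

\begin{theorem}\label{allk}
An element $V$ of infinite rank is elliptical if and only if it satisfies \PP{k} for infinitely many $k$.
\end{theorem}

\begin{theorem}\label{gauss}
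Let $V$ have infinite rank and assume that $S_n\to1$ in probability. Then $V$ is gaussian if and only if it satisfies \PP{2} and \PP{3}. If $V$ and $-V$ have the same distribution, \PP{2} alone suffices.
\end{theorem}

The condition $S_n\to1$ holds for independent scores with bounded fourth moments. Klartag \cite{klartag} proved that $\|\bX_n\|/\sqrt n\to1$ in probability for standardized log--concave vectors $\bX_n$ in $\R^n$. This gives the following corollary.

\begin{corollary}
A log--concave element of infinite rank is gaussian if and only if it satisfies \PP{2} and \PP{3}.
\end{corollary}

\subsection{The case $k=2$ and the role of the dimension}

\begin{theorem}\label{examples}
\leavevmode
\begin{enumerate}
\item[a)] In infinite rank, and in each $\R^d$ with $d\ge3$, there is a non--elliptical $V$ that satisfies \SC{2} and the assumptions of Theorem \ref{main} or \ref{finite}, respectively.
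\item[b)] In $\R^2$ there is a non--elliptical $V$, with a smooth log--concave density, that satisfies \SC{k} for every $k$.
\item[c)] For all $d\ge2$ and $K$ there is a non--elliptical $V$ in $\R^d$ that satisfies \PP{k} for every $k\le K$.
\end{enumerate}
\end{theorem}

Thus three is the smallest possible number of points in Theorems \ref{main} and \ref{finite}, and the rank assumption cannot simply be dropped from Theorem \ref{allk}. We do not know whether (\ref{mom}) is needed in Theorem \ref{main}, or analyticity in Theorem \ref{finite}.

\appendix
\numberwithin{equation}{section}
\section{Appendix}

\noindent\textsc{Proof of Lemma \ref{noise}.}
Pass to a subsequence along which $(\xi,S_n)$ converges in distribution to some $(\xi,S)$ with $S\sim\nu$. Uniform integrability gives $E(S^2)=1$. Suppose that $\xi$ involves the first $N$ scores. Take independent standard normal coefficients $g_j,g_j'$, independent of $V$, and put
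$$T_n=n^{-1/2}\sum_{N<j\le n}g_j\xi_j,\qquad T_n'=n^{-1/2}\sum_{N<j\le n}g_j'\xi_j .$$
Let $\chi_n$ be the characteristic function of $(\xi,T_n,T_n')$ at $(a,b,c)$, given the coefficients. Then $E(\chi_n)$ tends to $\chi=E\exp\{ia\xi-(b^2+c^2)S^2/2\}$, the characteristic function of $(\xi,S\bZ)$. With tildes denoting an independent copy of $V$,
$$E|\chi_n|^2=E\exp\Big\{ia(\xi-\tilde\xi)-\frac{b^2+c^2}{2n}\sum_{N<j\le n}(\xi_j-\tilde\xi_j)^2\Big\}.$$
This tends to $|\chi|^2$, because $n^{-1}\sum\xi_j\tilde\xi_j$ has second moment at most $1/n$. Hence $\chi_n\to\chi$ in probability.

Choose a further subsequence and values of the coefficients for which $\chi_n\to\chi$ at all rational points and the covariance matrix of $(T_n,T'_n)$ tends to the identity. The functions $\chi_n$ are equicontinuous, so they converge everywhere. Orthonormalizing, we obtain standardized images that converge in distribution to $(\xi,S\bZ)$. Their second moments equal those of the limit, so Skorokhod's representation gives copies that converge in $L^2$. Finally, (\ref{yrho}) is an orthogonal transformation of $(\xi,S\bZ)$. \hfill$\square$

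\vskip0.2in
We record three facts about rules. First, $\pi$ and $E(\pi|\bY)$ give the same $B$, so the attainable matrices depend only on the distribution of $\bY$. Second, $E\|\bY\|^2-\operatorname{tr}B=\sum E(\pi_i\|\bY-c_i\|^2)$. So the maximum of $\operatorname{tr}B$ is $h_k(\bY)$, and a maximizing rule charges only nearest centroids. Third, the set of rules is weakly compact in $L^2$, and
\begin{equation}\label{cont}
\bY_n\to\bY\text{ in }L^2\text{ and }\pi^n\to\pi\text{ weakly}\quad\Longrightarrow\quad p_i,\ z_i\text{ and }B\text{ converge}.
\end{equation}
If $p_i\to0$, this uses $\|z_i\|^2/p_i\le E(\pi_i^n\|\bY_n\|^2)\to0$.

\prf{Lemma \ref{rules}}
a) Since $z_1+z_2+z_3=0$, we have $\det B>0$ exactly when $z_1,z_2$ are linearly independent. In that case all $p_i$ are positive and the centroids are not collinear. The map $f\mapsto E(f\bY)$ sends the bounded variables onto $\R^2$, so a small perturbation of $(1/3,1/3,1/3)$ has $\det B>0$. By (\ref{cont}) a maximizer $\pi$ exists, and it has $\det B>0$. Differentiating the criterion along the segment towards any rule $\pi'$ gives
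$$\sum_iE\big[(\pi_i'-\pi_i)(2c_i\trasp M\bY-c_i\trasp Mc_i)\big]\le0 .$$
Thus $\pi$ minimizes $\sum E[\pi'_i(\bY-c_i)\trasp M(\bY-c_i)]$ over $\pi'$, as claimed.

b) Compare $\pi^n$ with a fixed rule and pass to the limit with (\ref{cont}).

c) Ties lie on lines, so the $\pi_i$ are almost surely the indicators of the domains. Put $w_i=E(W\pi_i)/p_i$. Up to a factor, the only linear relation among the centroids is $\sum p_ic_i=0$, and $\sum p_iw_i=0$ too. Hence $w_i=\beta\trasp c_i$ for some $\beta\in\R^2$. The points $(M^{1/2}c_i,0)$ are then self--consistent for the image $(M^{1/2}\bY,\,W-\beta\trasp\bY)$, and they span $\R^2\times\{0\}$. By \SC{3} the two blocks of this image are uncorrelated. Their covariance is $-M^{1/2}\beta$, so $\beta=0$. \hfill$\square$

\prf{Lemma \ref{bend}}
Rules with $\det B>0$ are dense, since $\det(z_1,z_2)$ is a polynomial along segments. Also, $\det B\le1$ for every rule. Comparing with fixed rules, we see that $B_{11}\to h_3(Y_1)$ as $\varepsilon\to0$. A weak limit $\pi$ therefore maximizes $B_{11}$. Since $h_3(Y_1)>h_2(Y_1)$, its masses are positive and the first coordinates of its centroids are distinct principal points $\gamma_1<\gamma_2<\gamma_3$ of $Y_1$. Off the lines $x_1=t_j$, the $\pi_i$ are the indicators of the three regions cut out by these lines.

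The boundary of $H_j$ contains $(c_j+c_{j+1})/2$. This proves c) and shows that $\tau_j$ is bounded. Let $(u,\tau)$ be a limit point of $(u_j,\tau_j)$. Lemma \ref{rules}a) gives in the limit
$$E[\pi_j(\langle\bY,u\rangle-\tau)_+]=E[\pi_{j+1}(\langle\bY,u\rangle-\tau)_-]=0 .$$
As the support is $\R^2$, the line $\langle x,u\rangle=\tau$ separates the two regions adjacent to $x_1=t_j$. Hence $(u,\tau)=(e_1,t_j)$.

The vectors $u_j$ are multiples of $M(c_{j+1}-c_j)$, so they are linearly independent and $\alpha>0$. If $\langle x,u_1\rangle\le\tau_1$ and $\langle x,u_2\rangle\ge\tau_2$, then $\alpha\|x\|\ge\tau_2-\tau_1$. In the other three cases, the two comparisons with $c_2$ identify the nearest centroid as in b). \hfill$\square$

\prf{Theorem \ref{main}}
Assume \SC{3}. By (\ref{mom}) and Jensen's inequality, each moment of $S_n$ is bounded. Fix $\nu$, and take $\xi$ and $S$ as in Lemma \ref{noise}. Both have moments of all orders. It suffices to prove that $\xi$ is distributed as $SZ$, since this distribution depends only on $\nu$ and such $\xi$ are dense in the unit sphere of $\cal L$.

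For $l\ge1$, $S^l\He_l(\xi/S)$ is a polynomial in $(\xi,S)$. Define finite signed measures on $(0,\infty)$ by
$$m_l(ds)=E\big[S^l\He_l(\xi/S);\,S\in ds\big].$$
Suppose that all of them vanish. Then, given $S=s>0$, the variable $\xi$ has the moments of $N(0,s^2)$, and hence that distribution. So $E(\xi^2;S>0)=E(S^2)=1$ and $\xi=0$ on $\{S=0\}$, which proves the claim. We therefore let $n$ be the first index with $m_n\ne0$ and seek a contradiction.

\medskip\noindent\emph{Step 1: an expansion in $\rho$.} Let $f:\R^2\to[-1,1]$ be measurable and vanish for $\|x\|<2\delta$. Put $\Lambda_l(f,s)=s^{1-l}E[\He_{l-1}(Z)f(s\bZ)]$. We show that, uniformly in such $f$, as $\rho\downarrow0$,
\begin{equation}\label{expan}
E[W_\rho f(\bY_\rho);S>0]=\frac{\rho^{n-1}}{(n-1)!}\int\Lambda_n(f,s)\,m_n(ds)+O(\rho^n).
\end{equation}
For $s>0$ let $F(x,v)=Ef(x+\sqrt vZ,sZ')$. Then $\partial_vF=\partial_x^2F/2$ and $\partial_x^{l-1}F(0,s^2)=\Lambda_l(f,s)$. For $|x|\le\delta$ and $s^2/2\le v\le s^2$,
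\begin{equation}\label{deriv}
|\partial_x^lF|\le v^{-l/2}E\big[|\He_l(Z)|;\,s\|\bZ\|\ge\delta\big]\le C_l\,\delta^{-l},
\end{equation}
where we bounded the indicator by $(s\|\bZ\|/\delta)^l$. Gaussian integration by parts gives
$$E[W_\rho f(\bY_\rho)\,|\,\xi,S=s]=\sqrt{1-\rho^2}\ \big(\xi F-\rho s^2\partial_xF\big)\big(\rho\xi,(1-\rho^2)s^2\big).$$
By the heat equation, the Taylor series in $\rho$ of the last factor is
$$(\xi-\rho s^2\partial_x)\,e^{\rho\xi\partial_x-\rho^2s^2\partial_x^2/2}F(0,s^2)=\sum_{l\ge1}\frac{\rho^{l-1}}{(l-1)!}\,s^l\He_l(\xi/s)\,\Lambda_l(f,s).$$
If $|\rho\xi|\le\delta$ and $\rho^2\le1/2$, (\ref{deriv}) bounds the remainder after $n$ terms by $\rho^n$ times a polynomial in $(|\xi|,s)$. The event $|\rho\xi|>\delta$ contributes $O(\rho^\infty)$ to the expectation of each term involved. Taking expectations and using $m_l=0$ for $l<n$, we get (\ref{expan}).

\medskip\noindent\emph{Step 2: the limit $\rho\to0$.} By Lemma \ref{noise} and Lemma \ref{rules}b), c), for every $\varepsilon$ and $\rho$ there is an $\varepsilon$--extremal rule $\pi^{\varepsilon,\rho}$ for $\bY_\rho$ with $E(W_\rho\pi_i^{\varepsilon,\rho})=0$. For each $\varepsilon$, along some sequence $\rho\downarrow0$, these rules converge to an $\varepsilon$--extremal rule $\pi^\varepsilon$ for $S\bZ$. This vector has support $\R^2$. We apply Lemma \ref{bend} to the rules $\pi^\varepsilon$ and use its notation.

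The points $t_1,t_2$ are not zero. Suppose, by symmetry, that $t_1=0$. Ties have probability zero and $Y=SZ$ is symmetric, so
$$\gamma_2=-\gamma_1=E(Y|Y>0)>E(Y|0<Y<t_2)=\gamma_2,$$
which is absurd.

Fix a small $\varepsilon$ in the sequence, and $j\in\{1,2\}$. The origin has a unique nearest centroid for $\pi^\varepsilon$. Since the centroids and $M$ converge, some disc $\|x\|<2\delta$ lies in a single domain of $\pi^{\varepsilon,\rho}$ for all small $\rho$. Let $K_\rho$ be the union of the domains with index greater than $j$, and $f_\rho=\uno_{K_\rho}-\uno_{K_\rho}(0)$. Define $f$ in the same way from $\pi^\varepsilon$. Then $f_\rho\to f$ almost everywhere.

The variable $\sum_{i>j}\pi_i^{\varepsilon,\rho}-\uno_{K_\rho}(0)$ is orthogonal to $W_\rho$. It equals $f_\rho(\bY_\rho)$ almost surely on $\{S>0\}$, and on $\{S=0\}$ it vanishes unless $|\rho\xi|\ge2\delta$. So the left side of (\ref{expan}) for $f_\rho$ is $O(\rho^\infty)$. By (\ref{deriv}) and dominated convergence,
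\begin{equation}\label{null}
\int\Lambda_n(f,s)\,m_n(ds)=0 .
\end{equation}

\medskip\noindent\emph{Step 3: the numbers $\tau_j$ hardly move.} Now let $\varepsilon\to0$, so that $\alpha\to0$. The function
$$G(\tau)=\int\overline\Phi(\tau/s)\,m_n(ds),\qquad\tau>0,$$
is real analytic, because $\overline\Phi$ is holomorphic and bounded on $|\arg z|<\pi/8$. Its derivative $G^{(n-1)}$ is not identically zero. Otherwise $G$ would be a polynomial vanishing at infinity, so that $\int s^{-1}e^{-\tau^2/(2s^2)}m_n(ds)=0$ for all $\tau>0$, and uniqueness of Laplace transforms would give $m_n=0$.

Let $\tilde f=\uno_{H_j}-\uno_{H_j}(0)$. Differentiating $P(xe_1+s\bZ\in H_j)$ at $x=0$ gives
$$\int\Lambda_n(\tilde f,s)\,m_n(ds)=\pm\langle u_j,e_1\rangle^{n-1}G^{(n-1)}(|\tau_j|).$$
By Lemma \ref{bend}b), $f=\tilde f$ almost everywhere in a disc of radius $c/\alpha$, with $c>0$ fixed. Arguing as in (\ref{deriv}), for every $N\ge n$,
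$$|\Lambda_n(f,s)-\Lambda_n(\tilde f,s)|\le C_N\,\alpha^Ns^{N+1-n}.$$
Since $|m_n|$ has moments of all orders, (\ref{null}) yields $G^{(n-1)}(|\tau_j|)=O(\alpha^\infty)$. Thus $|t_j|>0$ is a zero of $G^{(n-1)}$, necessarily of finite order, and
\begin{equation}\label{frozen}
\tau_j=t_j+O(\alpha^\infty),\qquad j=1,2 .
\end{equation}

\medskip\noindent\emph{Step 4: self--consistency.} Put $q(t)=P(SZ>t)$ and $\zeta(t)=E(SZ;SZ>t)>0$. Both are locally Lipschitz away from $0$. By rotational symmetry, $H_j$ has probability $q(\tau_j)$ and first moment $\zeta(\tau_j)u_j$ under the distribution of $S\bZ$. The exterior of the disc contributes $O(\alpha^\infty)$ to masses and first moments. So (\ref{frozen}) turns Lemma \ref{bend}c) into
$$\frac{\zeta(t_1)\langle u_1,u_2\rangle-\zeta(t_2)}{q(t_1)-q(t_2)}+\frac{\zeta(t_2)}{q(t_2)}=2t_2+O(\alpha^\infty).$$
Here $\langle u_1,u_2\rangle=1-\alpha^2/2$. Subtracting the limit of this equation, we obtain $\zeta(t_1)\alpha^2=O(\alpha^\infty)$. This is impossible, since $\alpha>0$ and $\alpha\to0$. \hfill$\square$

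\prf{Theorem \ref{finite}}
Assume \SC{3}. Let $(\bY,W)$ be a standardized image in $\R^2\times\R$, let $u(\vartheta)=(\cos\vartheta,\sin\vartheta)\trasp$, and put
$$G(\vartheta,t)=E\big[W;\langle\bY,u(\vartheta)\rangle>t\big].$$
Probabilities and first moments of half--spaces are, up to sign, derivatives of $E(\langle u,V\rangle-t)_+$, so they are analytic. Every standardized pair extends to a standardized triple. By Lemma \ref{eaton}, it is enough to prove $G\equiv0$. Suppose the contrary.

\medskip\noindent\emph{Step 1: choice of a direction.} We discard countably many angles. First discard those with $G(\vartheta,\cdot)\equiv0$. For each $m\ge1$, the set $\{\partial_t^{m-1}G=0,\ \partial_t^mG\ne0\}$ is a countable union of analytic graphs $t=\theta(\vartheta)$ over open intervals. If the functions $\partial_t^iG$, $i<m$, do not all vanish identically on one of these graphs, discard the angles of their common zeros on it. Near any zero of $G$ whose angle remains, we then have
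\begin{equation}\label{factor}
|G(\vartheta,t)|\ge c\,|t-\theta(\vartheta)|^m
\end{equation}
for one of the graphs and some $c>0$.

For each pair of graphs $\theta_1,\theta_2$, on their common interval, define the events $J_j(\vartheta)=\{\langle\bY,u(\vartheta)\rangle>\theta_j(\vartheta)\}$ and the analytic functions
\begin{align*}
p(\vartheta)&=P(J_1(\vartheta)),\qquad b(\vartheta)=2\theta_2(\vartheta)-E\big[\langle\bY,u(\vartheta)\rangle\,\big|\,J_2(\vartheta)\big],\\
R(\vartheta',\vartheta)&=E\big[(\langle\bY,u(\vartheta)\rangle-b(\vartheta))\,(\uno_{J_1(\vartheta')}-\uno_{J_2(\vartheta)})\big].
\end{align*}
Discard the zeros of $p'$ unless $p$ is constant, and the zeros of $\vartheta\mapsto R(\vartheta,\vartheta)$ unless it vanishes identically. Let $\vartheta_0$ be a remaining angle. Rotating $\bY$, we may assume $\vartheta_0=0$.

\medskip\noindent\emph{Step 2: the contradiction.} Apply Lemma \ref{bend} and write $u_j=u(\vartheta_j)$, so that $\vartheta_j\to0$ and $|\vartheta_1-\vartheta_2|\sim\alpha$. By Lemma \ref{rules}c), Lemma \ref{bend}b) and the moment assumption, $G(\vartheta_j,\tau_j)=O(\alpha^\infty)$. Hence $G(0,t_j)=0$, and (\ref{factor}) gives graphs with $\tau_j=\theta_j(\vartheta_j)+O(\alpha^\infty)$.

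Multiplied by $p_2$, Lemma \ref{bend}c) now reads $R(\vartheta_1,\vartheta_2)=O(\alpha^\infty)$. In particular $R(0,0)=0$, so $R$ vanishes on the diagonal. Subtracting $R(\vartheta_2,\vartheta_2)$, we get
\begin{equation}\label{dupin}
\big(\theta_1(\vartheta_2)-b(\vartheta_2)\big)\big(p(\vartheta_1)-p(\vartheta_2)\big)-I=O(\alpha^\infty),
\end{equation}
where
$$I=E\big[\,|\langle\bY,u_2\rangle-\theta_1(\vartheta_2)|\,;\ J_1(\vartheta_1)\,\triangle\,J_1(\vartheta_2)\big].$$
As a function of the two angles, $I$ is analytic, nonnegative and zero on the diagonal. So $I=O(\alpha^2)$. For a lower bound, take the boundary line of $J_1(\vartheta_2)$ as an axis. The boundary of $J_1(\vartheta_1)$ is the graph of an affine function $l$, bounded on $[0,1]$, with $|l'|\ge\alpha$. The density of $\bY$ is bounded below on compact sets, so $I\ge c\int_0^1l^2\ge c\,\alpha^2/12$. (This is Dupin's classical estimate for floating bodies.)

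Finally, $\theta_1(0)-b(0)=t_1-\gamma_2\ne0$. By the choice of $\vartheta_0$, the first term of (\ref{dupin}) is either zero or of exact order $\alpha$. Both cases contradict (\ref{dupin}). \hfill$\square$

\prf{Lemma \ref{invar}}
a) For $m>k$ choose orthonormal $W_1,\dots,W_m\in\cal L$, orthogonal to $\bY$, with $W=m^{-1/2}\sum W_j$. Choose also distinct $a_j\in(0,1/m)$. Let ${\cal P}_m$ be the partition given by an aligned set of principal points of $\bX=(\bY,a_1W_1,\dots,a_mW_m)$. The eigenvalues $a_j^2$ are simple, so the span of the points is orthogonal to all but at most $k$ of the last $m$ axes. By self--consistency, $E(W_j|{\cal P}_m)=0$ for all but at most $k$ indices. Hence $E[E(W|{\cal P}_m)^2]\le k/m$. Moreover,
$$h_k(\bY)\ge E\|E(\bY|{\cal P}_m)\|^2\ge h_k(\bX)-\sum a_j^2\ge h_k(\bY)-1/m .$$

b) Let $\bY^\vartheta$ be $\bY$ with one coordinate $Y$ replaced by $Y\cos\vartheta+W\sin\vartheta$. Part a), applied to $\bY^\vartheta$ and $W\cos\vartheta-Y\sin\vartheta$, gives $h_k(\bY^{\vartheta+\eta})\ge h_k(\bY^\vartheta)\cos^2\eta$. Iterating with small steps of either sign, we see that $h_k(\bY^\vartheta)$ is constant. So any coordinate can be replaced by $W$. In this way two standardized images can both be turned into a third one that is orthogonal to both. \hfill$\square$

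\prf{Theorem \ref{allk}}
Let $(Y,W)$ be a standardized image and assume \PP{k}. With $\widehat Y=E(Y|{\cal P}_m)$,
$$|E(We^{itY})|\le|t|\,\|Y-\widehat Y\|_{L^2}+\|E(W|{\cal P}_m)\|_{L^2}\longrightarrow|t|\,D_Y(k)^{1/2}.$$
Since $D_Y(k)\to0$ as $k\to\infty$, we get $E(W|Y)=0$, and Lemma \ref{eaton} applies. \hfill$\square$

\prf{Theorem \ref{gauss}}
Assume \PP{2} and \PP{3}. Since $E(S_n^2)=1$, the sequence $S_n^2$ is uniformly integrable, and Lemma \ref{noise} applies with $S=1$. The first coordinate of $\bY_\rho$ is
$$Y_\rho=\sqrt{1-\rho^2}\,(Z+r\xi),\qquad r=\rho/\sqrt{1-\rho^2}.$$
It would be standard normal if $\xi$ were replaced by a standard normal variable $\eta$. By Lemma \ref{invar}b) and the continuity of $h_k$ in $L^2$,
\begin{equation}\label{const}
h_2(Y_\rho)=h_2(Z)=2/\pi,\qquad h_3(\bY_\rho)=h_3(\bZ).
\end{equation}
Assume that $\xi$ and $\eta$ have the same moments up to order $2j$, which is true for $j=1$. We extend this to order $2j+2$. It will follow that $\xi$ is normal, and hence that $V$ is gaussian.

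\medskip\noindent\emph{The even moment.} For small $r>0$ put
$$\Delta=E\big[|r\xi|^{2j}\min(1,|r\xi|)\big],\qquad T=E\big[|r\xi|^{2j}\min(1,|r\xi|^2)\big].$$
Then $r^{2j+1}=O(\Delta)$ and, by Cauchy--Schwarz, $\Delta^2=O(r^{2j}T)$. We have $h_2(Y_\rho)=\max_t\Psi_\rho(t)$, where
$$\Psi_\rho(t)=\frac{[E(Y_\rho;Y_\rho>t)]^2}{P(Y_\rho>t)P(Y_\rho<t)} .$$
The three factors and their derivatives in $t$ are expectations of functions of $r\xi$ with bounded derivatives of orders $2j$ and $2j+1$. By Taylor's formula, they differ from their values at $\rho=0$ by $O(\Delta)$, uniformly for $|t|\le1$.

The function $\Psi_0$ has its only maximum at $0$, and $\Psi_0''(0)<0$. Also, $\Psi_\rho\to\Psi_0$ uniformly on $\R$, because the $Y_\rho^2$ are uniformly integrable. So the maximizers lie in $[-1,1]$, where $\Psi_\rho(t)\le\Psi_\rho(0)-ct^2+C\Delta|t|$. Therefore
$$h_2(Y_\rho)=\Psi_\rho(0)+O(\Delta^2)=(E|Y_\rho|)^2+O(\Delta^2).$$
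Let $Q(x)$ be $E|Z+x|$ minus its Taylor polynomial of degree $2j$ at $0$. By (\ref{const}),
\begin{equation}\label{even}
EQ(r\xi)-EQ(r\eta)=O(r^{2j}T).
\end{equation}
Now $Q''(x)=2\varphi(0)\{e^{-x^2/2}-\sum_{i<j}(-x^2/2)^i/i!\}$. Hence $(-1)^jQ(x)$ lies between two positive multiples of $x^{2j}\min(1,x^2)$. So (\ref{even}) gives $T=O(r^{2j+2})$, and $E(\xi^{2j+2})<\infty$ by monotone convergence. Dividing (\ref{even}) by $r^{2j+2}$ and letting $r\to0$, we obtain $E(\xi^{2j+2})=E(\eta^{2j+2})$. For symmetric $V$ this completes the induction without using \PP{3}.

\medskip\noindent\emph{The odd moment.} Let $n=2j+1$ and suppose that $E(\xi^n)\ne0$. Let $y_1,y_2,y_3$ be principal points of $\bZ$. They are not collinear: collinear ones would give $h_3(\bZ)\le1$, while three equal sectors give $27/(8\pi)>1$. Put $\ell(x)=\max_i(2\langle x,y_i\rangle-\|y_i\|^2)$. By (\ref{const}) and Taylor's formula, for both signs of $r$,
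$$0\ge E\ell(\bY_\rho)-E\ell(\bZ)=\frac{r^n}{n!}\,E(\xi^n)\,E[\He_n(Z)\ell(\bZ)]+o(r^n).$$
So $E[\He_n(Z)\ell(\bZ)]=0$, and the same holds for every rotation of the points. By polarization, every distributional derivative of $\ell$ of order $n$ has zero gaussian integral.

The Hessian of $\ell$ is carried by three pairwise nonparallel rays. On each of them it is a positive multiple of $vv\trasp$ times length, where $v$ is the normal. Differentiating $\ell$ once in the direction of each of two rays therefore gives a nonzero multiple of length on the third. Choose orthonormal coordinates in which the third ray is $\{x_1=t,\ x_2\ge s\}$. Applying $\partial_1^{n-2}$ and $\partial_1^{n-3}\partial_2$, we find
$$\varphi^{(n-2)}(t)\,\overline\Phi(s)=\varphi^{(n-3)}(t)\,\varphi(s)=0 .$$
Consecutive Hermite polynomials have no common zero, so this is impossible. \hfill$\square$

\prf{Theorem \ref{examples}}
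We start with a criterion. Suppose that a self--consistent set of an image $\bX$ spans the line of a unit vector $e$. Its coordinates are then self--consistent for $Y=\langle\bX,e\rangle$. The set is aligned as soon as one of its cut points $t$ satisfies
\begin{equation}\label{crit}
E(W;Y>t)=0\quad\text{for all }W\in{\cal L}\text{ orthogonal to }Y .
\end{equation}
Indeed, for $e'\perp e$ write $\langle\bX,e'\rangle=\beta Y+W$. Self--consistency gives $\beta E(Y;Y>t)=0$, so $\beta=0$.

a) Let $N_1,N_2,\dots$ be a finite or infinite sequence of independent standard normal variables. Given them, let $R=s_i=1+i\delta$, for $i=0,1,2,3$, with probability
$$\frac14+\frac{(-1)^i}{24}\binom3i e^{-N_1^2/2}\ \in\ \Big[\frac18,\frac38\Big].$$
Put $V=R\sum_j2^{-j}N_j\phi_j$, with $(\phi_j)$ orthonormal. The conditional means of $R$ and $R^2$ are constant. That of $R^4$ is a nonconstant affine function of $e^{-N_1^2/2}$. Hence $RN_1$ and $RN_2$ have equal variances and different fourth moments, and $V$ is not elliptical. It also follows that (\ref{crit}) holds at $t=0$ for every $Y$.

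For $\|u\|=1$, the variable $Y=R\sum u_jN_j$ has distribution
$$\sum_{i=0}^3\Big\{\frac14N(0,s_i^2)+\frac{(-1)^i}{24\sqrt2}\binom3iN\big(0,s_i^2(1-u_1^2/2)\big)\Big\}.$$
This gives continuity and analyticity, and the remaining assumptions are clear. It remains to show that, for small $\delta$, the odd function
$$U(t)=E(Y|Y>t)+E(Y|Y<t)-2t$$
vanishes only at $0$. For $Y=Z$ we have $U'(t)=-\operatorname{Var}(Z|Z>t)-\operatorname{Var}(Z|Z<t)<0$. As $\delta\to0$, the display shows that $U'$ converges to this function uniformly in $u$ and $|t|\le3$. For $t\ge3$, the bounds $1/8$ and $3/8$ give $E(Y-t|Y>t)\le3s_3^2/t<t$, so $U(t)<0$.

b) In polar coordinates, add $\delta a(r)\cos2\vartheta$ to the standard normal density. Here $a\ne0$ is smooth, has compact support in $(0,1/3)$, and satisfies $\int a(r)r^2dr=\int a(r)r^3dr=0$. For small $\delta$ we obtain a symmetric, strongly log--concave density. It is standardized but not rotation invariant, so it is not elliptical. Condition (\ref{crit}) holds, for $Y$ of unit variance, at $t=0$ and at every $t\ge1/3$.

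Only collinear self--consistent sets need checking, since the others span the range of the covariance matrix. The marginals are strongly log--concave, so they have a unique self--consistent set of each size (Kieffer \cite{kieffer}), which is therefore symmetric. Its largest cut point is $0$ if $k=2$. If $k\ge3$, it is at least $E(Y|Y>0)/2=1/\sqrt{2\pi}>1/3$.

c) Let $V_\delta$ be the mixture with equal weights of $N(0,I_d)$ and the uniform distribution on $[-\delta,\delta]^d$. It is elliptical only for $\delta=0$, and its covariance matrix is a multiple of $I_d$. It suffices to consider $d\times d$ matrices $A$ of norm one.

We claim that, for small $\delta$, all such $A$ and all $k\le K$, every set of $k$ principal points of $AV_\delta$ has the image of the cube inside one domain. Otherwise, take counterexamples with $k$ fixed, $\delta_n\to0$ and $A_n\to A$. By (\ref{cont}), along a subsequence the points converge to $k$ principal points of $AV_0$. The atom at $0$ is not a tie for these, which is a contradiction. The claim shows that principal points of $AV_\delta$ are self--consistent for the elliptical vector $AV_0$. The two covariance matrices are proportional, so these points are aligned for $AV_\delta$. \hfill$\square$

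\end{document}
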